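# A first passage algorithm for a degenerate bivariate Gauss–Markov process: sample size and the effect of slow crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bivariate Gauss–Markov process with constant coefficients, whose first component receives noise only through the second, and the first passage time of that component through a constant boundary. Benedetto, Sacerdote and Zucca compute its density from a Volterra equation with step $h$, estimating the kernel from $M$ samples at each knot. We ask how large $M$ must be. On a bounded time interval and for exact independent samples, we prove that $M=1$ gives uniform convergence in probability. The uniform error is $O(h)$ in probability if and only if $M$ is at least of order $1/h$. For fixed $M$ the error at each knot is $O(h^{1/2})$, but the largest error has order $h^{1/5}$ and a Fréchet limit law of index $5/4$. It is caused by one slow crossing, and a floor on the sampled crossing velocities removes it. Analogous results hold for an estimator based on unconditioned paths.

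## 1. Introduction

The first passage time (FPT) of a random signal through a threshold describes events such as the spike of a neuron or the loss of accuracy of a clock. For one dimensional diffusions its density can be computed from Volterra equations [2]. It can also be estimated from $n$ simulated bridges, with error $n^{-1/2}$ uniformly on compact sets [6]. For Gaussian processes, Durbin's formula expresses it through the process conditioned to be at the boundary [4].

For one component of a bivariate diffusion, Benedetto, Sacerdote and Zucca [1] combine an integral equation with simulation. Their kernel involves the law of the other component given the passage time, and they estimate it from $M$ samples at each knot of a grid of step $h$. They treat the Integrated Brownian Motion (IBM), the Integrated Ornstein Uhlenbeck process (IOU) and the two-compartment neuron of [9]. The method was adapted to the inverse FPT problem in [3], where its convergence is left for future work.

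The convergence theorem of [1] gives an error $O(h)$ under a Lipschitz condition on the kernel, provided the Monte Carlo error is $h^2$. On the usual scale $M^{-1/2}$, this asks for $M$ of order $h^{-4}$. Yet [1] reports nearly identical curves for $M=50$ and $M=1000$. How many samples does the method really need?

We answer this question for constant coefficients, a constant boundary and a differentiable first component. This class contains the three examples of [1]. Put $n=M/h$. For exact independent samples, the uniform error on a bounded interval is, in probability, at most of order
$$h+\frac1{M+n^{1/5}},$$
and this order is exact when $Mh\to0$.

The exponent $1/5$ has a simple origin. A sample that crosses with small velocity $v$ adds a peak of height about $1/(nv^2)$ to the computed density. The density of the crossing velocity vanishes like $v^{3/2}$, so the slowest of $n$ samples has $v^2$ of order $n^{-4/5}$.

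The exponent $3/2$ is known. For the IBM it goes back to McKean [10], and it underlies the conditioned processes and excursion measures of [5, 7]. The related boundary behaviour of kinetic Fokker–Planck equations is studied in [8]. We need it conditionally on the passage time and uniformly down to time zero, and we derive this version from McKean's formula. The error analysis and the limit laws appear to be new.

Section 2 collects the preliminary estimates, and Section 3 describes the crossing velocity. Section 4 contains the error analysis, which is applied to the examples in Section 5. Section 6 treats unconditioned paths and compares the method with a histogram.

## 2. Notations and Mathematical Background

Let $d\mathbf X=(\mathbf A\mathbf X+\mathbf M)dt+(0,\sigma)'dB$, with constant coefficients, $\sigma>0$ and $A_{12}\ne0$. The initial point is deterministic, with $X_1(0)<S$. Set $X=(X_1-S)/(\sigma|A_{12}|)$ and $V=\dot X$. Up to the sign of $B$, the process $Y=(X,V)$ solves
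$$dX=V\,dt,\qquad dV=(a_0+a_1X+a_2V)\,dt+dB,\qquad X(0)=-D<0, \tag{1}$$
where $a_1=-\det\mathbf A$, $a_2=\operatorname{tr}\mathbf A$ and $a_0$ is a constant. We write $y=(x,v)$ and $\mathcal H=\{x<0\}$, and $\mathbb P_y$ denotes the law of $Y$ started at $y$.

Let $T=\inf\{t:X(t)=0\}$. We denote by $g(t)$ the density of $T$ and by $g_c(t,v)$ that of $(T,V(T))$; both are constructed in Theorem 4. The variable $Z(t)$ has the law of $V(T)$ given $T=t$. It is an affine image of the variable so named in [1].

A horizon $\Theta<\infty$ is fixed throughout. Positive constants $C,c$ may depend on the process and on $\Theta$.

Put $\Pi(t)=\mathbb P(X(t)\ge0)$. For $v>0$ put $\ell(\tau,v)=\mathbb P_{(0,v)}(X(\tau)<0)$, with $\ell=0$ for $\tau\le0$. The equation of [1], which follows from the strong Markov property at $T$, is
$$\Pi(t)=\int_0^t g(s)\,\mathbb E\big[1-\ell(t-s,Z(s))\big]\,ds. \tag{2}$$
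We will use the kernels
$$K=K_0=\partial_\tau\ell,\qquad K_h(\tau,v)=\frac{\ell(\tau,v)-\ell(\tau-h,v)}h\quad(h>0),$$
and the constant
$$\omega=\sqrt{3/(8\pi)}\;e^{-3/2}\approx0.077.$$

**Lemma 1.** *There is $\tau_0>0$ such that the following hold for $0\le h\le\Theta$ and $\tau\le\Theta$.*

*(a) For $v\le1$,*
$$|K_h|+v^2|\partial_\tau K_h|\le C(|\tau|+h+v^2)^{-1}.$$
*If moreover $h>0$, then $K_h\ge-Ch^{-1/2}$.*

*(b) For $v\ge1$ we have $|K_h|\le Cv$ and $|\partial_\tau K_h|\le Cv^2$. If moreover $\tau\le\tau_0$, then $0\le K_h\le C$.*

*(c) If $v\to0$ and $h/v^2\to0$, then $v^2\sup_\tau|K_h(\tau,v)|\to\omega$. If also $\tau/v^2\to1$, then $v^2K_h(\tau,v)\to\omega$.*

*(d) For small $v$ we have $K\ge c/v^2$ on $[v^2,3v^2]$. If $h>0$ and $h+v^2$ is small, some multiple $\tau\le3(h+v^2)$ of $h$ satisfies $K_h(\tau,v)\ge c/(h+v^2)$.*

*Proof.* Let $\psi''=a_1\psi+a_2\psi'$, with $\psi(0)=0$ and $\psi'(0)=1$. Then $\ell=\Phi(-z)$, where $\Phi$ is the standard normal distribution function and
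$$z=\frac{v\psi(\tau)+a_0\int_0^\tau\psi}{(\int_0^\tau\psi^2)^{1/2}}=b_1(\tau)\,\xi+b_2(\tau)\sqrt\tau,\qquad \xi=\frac v{\sqrt\tau}.$$
The functions $b_1,b_2$ are smooth on $[0,\Theta]$, and $b_1(0)=\sqrt3$. Hence
$$\tau K=\Phi'(z)\big[(b_1/2-\tau b_1')\,\xi+O(\sqrt\tau)\big]. \tag{3}$$

For $\tau\le\tau_0$ small we have $z\ge\xi-C$, so $\Phi'(z)\le Ce^{-\xi^2/4}$. Therefore, for $m=0,1$,
$$|\partial_\tau^mK|\le C\tau^{-1-m}e^{-\xi^2/8}\le C(\tau+v^2)^{-1-m}. \tag{4}$$
In the same range, (3) gives $K\ge-C\tau^{-1/2}$, and $K\ge0$ if $v\ge1$. For $\tau\ge\tau_0$ we have $|\partial_\tau^mK|\le C(1+v)^{1+m}$.

Averaging over $[\tau-h,\tau]$ gives (b), the lower bound in (a), and the upper bound in (a) for $\tau\ge2h$. For $\tau<2h$ use in addition $|K_h|\le1/h$ and $h\,\partial_\tau K_h=K(\tau,v)-K(\tau-h,v)$.

By (3) and the preceding bounds, as $v\to0$,
$$v^2K(v^2u,v)\to\sqrt{3/(8\pi)}\;u^{-3/2}e^{-3/(2u)}$$
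uniformly in $0<u\le\Theta/v^2$. The limit attains its maximum $\omega$ at $u=1$. This gives (c) and the first part of (d).

For the second part, take $\tau\in[2v^2,3v^2]$ if $h<v^2$. Otherwise take $\tau=h$, for which $\xi\le1$ and $hK_h=\Phi(-z)\ge c$. ∎

We next reverse time. Let $\hat Y=(\hat X,\hat V)$ solve
$$d\hat X=-\hat V\,dr,\qquad d\hat V=-(a_0+a_1\hat X+a_2\hat V)\,dr+dB,$$
and let $\zeta=\inf\{r>0:\hat X(r)=0\}$. We write $\hat{\mathbb P}_y$ for its law, and $\hat{\mathbb P}_v$ when $y=(0,v)$ with $v>0$. For the IBM the following identity is due to Lachal; see [7, (4.6)].

**Lemma 2.** *For Borel $F\ge0$, on $r>0$ and $v\ge0$,*
$$\int_{\mathcal H}F(y)\,\mathbb P_y(T\in dr,V(T)\in dv)\,dy=v\,e^{-a_2r}\,\hat{\mathbb E}_v\big[F(\hat Y(r));\,r<\zeta\big]\,dr\,dv.$$

*Proof.* Fix the path of $B$. The pair $(X,V-B)$ solves a linear ordinary differential equation with continuous forcing, whose flow has determinant $e^{a_2r}$.

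Let $\Psi(r,w)$ be the initial point of the solution that equals $(0,w)$ at time $r$. The map $\Psi$ is $C^1$, and its Jacobian has modulus $|w+B(r)|e^{-a_2r}$. Restricted to those $(r,w)$ for which $X<0$ on $[0,r)$, it is a bijection onto $\{y\in\mathcal H:T<\infty\}$.

Apply the area formula, substitute $v=w+B(r)$ and take expectations. The result follows because $s\mapsto Y(r-s)$ solves the equation of $\hat Y$, driven by the Brownian motion $B(r-s)-B(r)$. ∎

Let $\mathbb P^0$ denote $\hat{\mathbb P}$ when $a_0=a_1=a_2=0$. McKean's formula ([10]; see also [7, (4.3)]) states that under $\mathbb P^0_v$ the pair $(\zeta,-\hat V(\zeta))$ has the probability density
$$\mu_v(s,w)=\frac{\sqrt3\,w}{\pi s^2}\,e^{-2(v^2-vw+w^2)/s}\operatorname{Erf}\sqrt{6vw/s},\qquad s,w>0.$$
As $v\downarrow0$, the function $v^{-1/2}\mu_v$ has a positive pointwise limit. Moreover
$$v^{-1/2}\mu_v(s,w)\le Cw^{3/2}s^{-5/2}e^{-3w^2/(2s)}, \tag{5}$$
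and the right side is integrable against $1\wedge(\sqrt s+w)$.

Put $\rho_R=\inf\{r:|\hat V(r)|\ge R\}$. For the IBM, limits like the following one appear in [5, 7].

**Lemma 3.** *For $R>0$ and $v\le1$,*
$$\hat{\mathbb P}_v(\rho_R<\zeta\wedge\Theta)\le C_R\,v^{1/2},\qquad\text{where }C_R\to0\text{ as }R\to\infty. \tag{6}$$
*For every bounded Borel function $F(r,y)$ that vanishes for $r>\Theta$, the limit*
$$\nu(F)=\lim_{v\downarrow0}v^{-1/2}\,\hat{\mathbb E}_v\int_0^\zeta F(r,\hat Y(r))\,dr$$
*exists and is finite. It is positive if $F\ge0$ and $F>0$ on $(0,s)\times\mathcal H$ for some $s\in(0,\Theta)$.*

*Proof.* Let $U$ be smooth, compactly supported, and equal to $-(a_0v+a_1xv+a_2v^2/2)$ near $[-R\Theta,R\Theta]\times[-R,R]$. The process with velocity drift $\partial_vU$ coincides with $\hat Y$ up to $\rho_R\wedge\Theta$. By the formulas of Girsanov and Itô, its law on $[0,r]$ has density
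$$\exp\Big(U(\hat Y(r))-U(\hat Y(0))-\int_0^rW(\hat Y(s))\,ds\Big) \tag{7}$$
with respect to $\mathbb P^0$, where $W$ is bounded. For $r\le\Theta$ this density is bounded above and away from zero.

*The bound (6).* Under $\mathbb P^0_v$, with a fixed positive conditional probability, $|\hat V|$ stays above $R/2$ for a time $R^2$ after $\rho_R$. By (5),
$$\mathbb P^0_v(\rho_R<\zeta)\le C\,\mathbb P^0_v\big(\zeta\ge R^2\text{ or }|\hat V(\zeta)|\ge R/2\big)\le C_Rv^{1/2}.$$
The density (7) transfers this bound to $\hat{\mathbb P}_v$. The strong Markov property at $\rho_1$ then shows that $C_R$ can be chosen to tend to zero.

*The limit under $\mathbb P^0$.* Put
$$G(s,w)=\mathbb E^0_{(0,w)}\int_0^\infty F(s+r,\hat Y(r))\,dr.$$
The Gaussian laws of $\hat Y(r)$ started from $(0,w)$ and from the origin differ in total variation by at most $C|w|/\sqrt r$. Started from the origin, the laws of $\hat Y(r)$ and $\hat Y(r+s)$ differ by at most $C\min(1,s/r)$. Hence
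$$|G(s,w)-G(0,0)|\le C\big(1\wedge(\sqrt s+|w|)\big).$$
By the strong Markov property,
$$\mathbb E^0_v\int_0^\zeta F\,dr=G(0,v)-G(0,0)-\iint\big[G(s,-w)-G(0,0)\big]\mu_v(s,w)\,ds\,dw.$$
The limit exists by (5) and dominated convergence.

*The limit in general.* Replacing the drift by $\partial_vU$ changes the expectation by at most $2\Theta\|F\|_\infty C_Rv^{1/2}$. Since $C_R\to0$, it suffices to treat the modified drift. The expectation is then $e^{-U(0,v)}u(0,(0,v))$, where
$$u(s,y)=\mathbb E^0_y\int_0^\zeta e^{-\int_0^rW(\hat Y)}\,(e^UF)(s+r,\hat Y(r))\,dr.$$
The function $u$ is bounded and vanishes for $s>\Theta$. The Markov property gives
$$u(0,y)=\mathbb E^0_y\int_0^\zeta(e^UF-Wu)(r,\hat Y(r))\,dr,$$
so the previous step applies.

*Positivity.* By Nikodym's theorem on setwise limits, $\nu$ is a finite measure, carried by $[0,\Theta]\times\mathcal H$. McKean's formula and (6), applied to $\mathbb P^0$, give $\mathbb P^0_v(\zeta\wedge\rho_R>s)\ge cv^{1/2}$ for large $R$ and small $v$. By (7) the same holds for $\hat{\mathbb P}_v$. Hence $\nu((0,s)\times\mathcal H)>0$. ∎

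## 3. The Distribution of the Crossing Velocity

**Theorem 4.** *On $\{T\le\Theta\}$ the pair $(T,V(T))$ has a density $g_c(t,v)$, $v>0$. It is smooth in $t$, and it vanishes at $t=0$ with all its $t$-derivatives. Put $g_m^*(v)=\sup_{t\le\Theta}|\partial_t^mg_c(t,v)|$.*

*(a) For each $m\ge0$ we have $g^*_m(v)\le C_mv^{3/2}$ for $v\le1$, and $\int_1^\infty e^{\gamma v^2}g_m^*(v)\,dv<\infty$ for some $\gamma>0$.*

*(b) As $v\downarrow0$, $v^{-3/2}g_c(t,v)$ converges uniformly on $[0,\Theta]$ to a continuous function $\kappa(t)$, which is positive for $t>0$.*

*(c) For $t\le\Theta$,*
$$g(t)=\Pi'(t)+\int_0^t\!\!\int_0^\infty g_c(s,v)K(t-s,v)\,dv\,ds. \tag{8}$$

*(d) For $0<t\le\Theta$, the density of $Z(t)$ is at most $Cv^{3/2}$ on $(0,1]$, and $\mathbb EZ(t)^2\le Ct^{-3}$.*

*Proof.* Let $\chi$ be smooth, equal to $1$ for $x\le-0.6D$ and to $0$ for $x\ge-0.4D$. Let $p_s$ be the Gaussian density of $Y(s)$. Put
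$$f(s,y)=-v\,\chi'(x)\,p_s(y)\quad(s>0),\qquad f(s,y)=0\quad(s\le0).$$

As $s\downarrow0$ we have $\mathbb EX(s)\to-D$ and $\operatorname{Var}X(s)\sim s^3/3$. On the support of $\chi'$, the exponent of $p_s$ is therefore at most $-(0.24-o(1))D^2/s^3$. Derivatives in $s$ multiply $p_s$ by polynomials in $y$ whose coefficients grow at most like powers of $1/s$. Thus $f$ is smooth and, for $0<s\le\Theta$,
$$|\partial_s^mf(s,y)|\le C_me^{-cv^2},\qquad |f(s,y)|\le Ce^{-D^2/(5s^3)}. \tag{9}$$

Let $\varphi(t,v)$ be bounded, Borel, and zero for $t>\Theta$. Let $T_s$ be the first zero of $X$ in $[s,\infty)$. For every path,
$$\varphi(T,V(T))=-\int_0^\Theta\varphi(T_s,V(T_s))\,\chi'(X(s))V(s)\,ds.$$
Indeed, $T_s$ is constant on each component of $\{s:X(s)<0\}$, and components ending after $\Theta$ contribute nothing. The increment of $\chi(X)$ is $-1$ over $[0,T)$ and $0$ over every other bounded component.

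Taking expectations, and using the Markov property and Lemma 2, we obtain the density
$$g_c(t,v)=v\,\hat{\mathbb E}_v\int_0^\zeta e^{-a_2r}f(t-r,\hat Y(r))\,dr. \tag{10}$$
The stated smoothness follows from (9). By continuity in $t$, for almost every $v$ this function is nonnegative for all $t$.

*(a)* We have $g_m^*(v)\le C_mv\,\hat{\mathbb E}_v[\zeta\wedge\Theta]$, so Lemma 3 gives the first bound. By (9), (10) and Lemma 2,
$$\int_0^\infty e^{\gamma v^2}g_m^*(v)\,dv\le C_m\int_{[-D,0)\times\mathbb R}e^{-cv^2}\,\mathbb E_y\big[e^{\gamma V(T)^2};T\le\Theta\big]\,dy.$$
This is finite for small $\gamma$, because $\sup_{[0,\Theta]}|V|\le C(1+|y|+\sup_{[0,\Theta]}|B|)$.

*(b)* Lemma 3 gives pointwise convergence. By (a), the functions $v^{-3/2}g_c(\cdot,v)$ are uniformly Lipschitz, so the convergence is uniform.

To prove positivity, fix $s\in(0,\Theta/2)$ and put
$$q(y)=p_s(y)\,\mathbb P\big(X<0\text{ on }[0,s]\mid Y(s)=y\big).$$
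The conditioned process is a fixed centred Gaussian process plus a mean that is continuous in $y$. Its support contains every smooth path with the prescribed positions and velocities at both ends. So $q$ is bounded, lower semicontinuous and positive on $\mathcal H$.

The same is true of $\hat{\mathbb E}_y[q(\hat Y(r));r<\zeta]$ on $[0,\Theta]\times\mathcal H$, by Fatou's lemma and the support of $\hat Y$. Its minimum $Q(y)$ over $r\in[0,\Theta]$ is therefore positive.

Apply Lemma 2 after time $s$. Then apply the Markov property of $\hat Y$ at a time $u$, and average over $u\in(0,s)$. For almost every $(r,v)$ with $s\le r\le\Theta-s$, this gives
$$g_c(s+r,v)=ve^{-a_2r}\,\hat{\mathbb E}_v\big[q(\hat Y(r));r<\zeta\big]\ge\frac{cv}{s}\,\hat{\mathbb E}_v\int_0^{\zeta\wedge s}Q(\hat Y(u))\,du.$$
By Lemma 3, $\kappa>0$ on $[2s,\Theta]$. Since $s$ is arbitrary, (b) follows. In particular the continuous function $g(t)=\int g_c(t,v)\,dv$ is positive for $t>0$.

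*(c)* Differentiate (2). This is allowed by (a), since Lemma 1 gives
$$\sup_\tau|K_h(\tau,v)|\le C(v^{-2}+v). \tag{11}$$

*(d)* Take $R=D/(100\Theta)$. Up to time $\rho_R\wedge\Theta$ we have $|\hat X|\le D/100$. Use (6), the strong Markov property at $\rho_R$, and the Gaussian tail of $\hat X$. Since $\frac32(0.39)^2>\frac15$, for $v\le1$ and $r\le\Theta$ we get
$$\hat{\mathbb P}_v\big(r<\zeta,\ \hat X(r)\le-0.4D\big)\le Cv^{1/2}e^{-D^2/(5r^3)}.$$
Insert this bound and (9) in (10). As $r^{-3}+(t-r)^{-3}\ge16t^{-3}$,
$$|g_c(t,v)|\le Cv^{3/2}e^{-3D^2/t^3},\qquad v\le1. \tag{12}$$

For $t\le\tau_0$, velocities $v\ge1$ contribute nonnegatively to (8). By (11) and (12),
$$g(t)\ge\Pi'(t)-Ce^{-3D^2/t^3}.$$
The Gaussian formula for $\Pi$ gives $\Pi'(t)=\exp\{-(\frac32+o(1))D^2/t^3\}$ as $t\downarrow0$. With the positivity of $g$, this yields $g(t)\ge ce^{-3D^2/t^3}$ on $(0,\Theta]$.

Dividing (12) by $g(t)$ proves the first claim. By (a), $\mathbb Ee^{\gamma Z(t)^2}\le Ce^{3D^2/t^3}$, and Jensen's inequality proves the second. ∎

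**Remark 1.** Since $V(T)>0$ almost surely, the diagonal constant of [1] equals $2$ for every process (1). This includes the IOU, for which the arXiv version of [1] states the value $1$.

## 4. The numerical algorithm: sample size and error

Let $h=\Theta/N$, $t_k=kh$ and $n=M/h$. Let $Z_{ji}$, for $1\le j<N$ and $1\le i\le M$, be independent, with $Z_{ji}$ distributed as $Z(t_j)$. The algorithm of [1] solves the triangular system
$$\Pi(t_k)=h\hat g_k+h\sum_{j<k}\hat g_j\Big[1-\frac1M\sum_{i=1}^M\ell(t_k-t_j,Z_{ji})\Big],\qquad k=1,\dots,N.$$
Subtracting consecutive equations gives
$$\hat g_k=\frac{\Pi(t_k)-\Pi(t_{k-1})}h+\frac1n\sum_{j<k}\sum_{i=1}^M\hat g_j\,K_h(t_k-t_j,Z_{ji}). \tag{13}$$

We call this the *plain* algorithm. In the *floored* algorithm every sampled velocity $v$ is replaced by $\max(v,\sqrt{\delta_n})$, where
$$\delta_n=n^{-9/20}.$$
We write $\bar v$ for the value used in either version.

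We first study the random sum in (13) with deterministic weights, in a form that also serves Section 6. Let $n\to\infty$ and $h=h_n\in[0,\Theta]$. Consider finitely many independent pairs $(s_i,v_i)\in[0,\Theta]\times(0,\infty)$ and weights $0\le w_i\le C$. Assume that, for all intervals $I$ and all $\delta\le1$,
$$\sum_i\mathbb P(s_i\in I,\ v_i^2\le\delta)\le Cn(|I|+h)\delta^{5/4},\qquad\sum_iw_i^2\,\mathbb Ev_i^4\le Cn. \tag{14}$$
In particular $\max_iv_i^{-2}=O_P(n^{4/5})$. Define
$$\eta(t)=\frac1n\sum_iw_i\big[K_h(t-s_i,\bar v_i)-\mathbb EK_h(t-s_i,v_i)\big],\qquad0\le t\le\Theta.$$
Call $i$ *slow* if $v_i^2\le\delta_n$. Let $J(t)$ be the set of slow indices with $s_i\in[t-\delta_n,t]$.

**Lemma 5.** *Assume (14).*

*(a) In the floored version, and also in the plain version if $h\ge\delta_n$, we have $\sup|\eta|=O_P(n^{-1/2})$.*

*(b) In the plain version with $h<\delta_n$, we have $\max_t|J(t)|\le160$ with probability tending to one. Moreover, uniformly in $t$,*
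$$\eta(t)=\frac1n\sum_{i\in J(t)}w_iK_h(t-s_i,v_i)+O_P(n^{-1/2}).$$

*(c) In the plain version with $h=o(n^{-4/5})$,*
$$\max|\eta|=\frac\omega n\max_i\frac{w_i}{v_i^2}+o_P(n^{-1/5}).$$
*The maximum on the left is over the knots if $h>0$, and over $[0,\Theta]$ if $h=0$.*

*Proof.* Cut $[0,\Theta]$ into intervals of length $h+\delta$. By (14),
$$\sum_i\mathbb E\big[(|t-s_i|+h+\delta)^{-p};\,v_i^2\le\delta\big]\le\begin{cases}C_p\,n\,\delta^{9/4-p},&p>1,\\ Cn\,\delta^{5/4}\log(2/\delta),&p=1.\end{cases} \tag{15}$$
We split each summand of $\eta$, and its expectation, according to the size of $v_i$.

*Velocities above one.* This part of $\eta$ is centred and vanishes at $0$. By Lemma 1(b) and (14), its derivative has variance at most $C/n$. Its supremum is therefore $O(n^{-1/2})$ in $L^2$.

*Intermediate velocities.* For $\delta=2^{-m}\in(\delta_n,1]$, let $\eta_\delta$ be the part with $\max(\delta/2,\delta_n)<v_i^2\le\delta$. Rosenthal's inequality [11] states that independent centred variables satisfy
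$$\Big\|\sum\xi_i\Big\|_p\le C_p\Big[\Big(\sum\mathbb E\xi_i^2\Big)^{1/2}+\Big(\sum\mathbb E|\xi_i|^p\Big)^{1/p}\Big],\qquad p\ge2.$$
Take $p=10$. Lemma 1(a) and (15) give
$$\|\eta_\delta(t)\|_{10}+\delta\|\eta_\delta'(t)\|_{10}\le C\big(n^{-1/2}\delta^{1/8}+n^{-9/10}\delta^{-31/40}\big).$$
Since $\sup|\eta_\delta|^{10}\le10\int_0^\Theta|\eta_\delta|^9|\eta_\delta'|\,dt$, Hölder's inequality yields
$$\big\|\sup|\eta_\delta|\big\|_{10}\le C\big(n^{-1/2}\delta^{1/40}+n^{-9/10}\delta^{-7/8}\big).$$
Consequently, for every $\delta_0\le1$,
$$\sum_{\delta_n<\delta\le\delta_0}\big\|\sup|\eta_\delta|\big\|_{10}\le C\big(n^{-1/2}\delta_0^{1/40}+n^{-81/160}\big). \tag{16}$$

*Slow velocities: the expectation.* Summing (15) with $p=1$ over $\delta=2^{-m}\delta_n$, $m\ge0$, gives
$$\frac1n\sum_i\mathbb E\big[(|t-s_i|+h+v_i^2)^{-1};\,v_i^2\le\delta_n\big]\le Cn^{-9/16}\log n=o(n^{-1/2}). \tag{17}$$

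*Slow velocities: the random sum.* Partition time into half-open windows of length $\Delta=\max(h,\delta_n)$. The number of slow indices in a window has mean
$$\lambda\le Cn\Delta\delta_n^{5/4}=Cn^{-1/80}\Delta/\delta_n.$$
It reaches $m=\lceil80\Delta/\delta_n\rceil$ with probability at most $(e\lambda/m)^m=O(1/n)$. There are $O(n^{9/20})$ windows. So, with probability tending to one, every interval of length $\Delta$ contains at most $160\Delta/\delta_n$ slow indices.

On this event, Lemma 1(a) bounds the contribution of the slow indices with $s_i<t-\Delta$ by
$$\frac{C\Delta}{n\delta_n}\sum_{1\le m\le\Theta/\Delta}\frac1{m\Delta}\le Cn^{-11/20}\log n=o(n^{-1/2}).$$
Under the assumptions of (a), each remaining slow term is at most $C/(n\Delta)$ in modulus, so their total is $O(n^{-11/20})$. Under those of (b), the remaining terms are indexed by $J(t)$. This proves (a) and (b).

*The largest peak.* Call $i$ *very slow* if $v_i^2\le n^{-3/4}$. The other indices of $J(t)$ contribute $O_P(n^{-1/4})$, uniformly in $t$.

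The mean number of very slow indices in an interval of length $2\delta_n$ is $O(\delta_nn^{1/16})$. So the probability that some $J(t)$ contains two of them is $O(\delta_nn^{1/8})=o(1)$. With probability tending to one, none of them has $s_i>\Theta-\delta_n$.

Up to $O_P(n^{-1/4})$, the maximum of $|\eta|$ is therefore the largest modulus of a single very slow term. Since $h\max_iv_i^{-2}=o_P(1)$, Lemma 1(c) shows that the term of index $i$ has maximum $(\omega+o_P(1))w_i/(nv_i^2)$, uniformly over very slow $i$. For all other indices, $w_i/(nv_i^2)\le Cn^{-1/4}$. This proves (c). ∎

We can now determine the error of the algorithm.

**Theorem 6.** *Consider the process (1). Let $h\to0$, and let $M=M(h)\ge1$ be arbitrary. Put $\epsilon_k=\hat g_k-g(t_k)$ and $\mathcal E=\max_{k\le N}|\epsilon_k|$.*

*(i) For both algorithms, $\max_k\mathbb E\epsilon_k^2\le C(h^2+n^{-1})$.*

*(ii) For the plain algorithm,*
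$$\mathcal E=O_P\Big(h+\frac1{M+n^{1/5}}\Big).$$
*If $Mh\to0$, then both $(M+n^{1/5})\mathcal E$ and its reciprocal are bounded in probability.*

*(iii) For the plain algorithm with $M^4h\to0$, in particular for fixed $M$,*
$$\mathbb P\big(n^{1/5}\mathcal E\le x\big)\longrightarrow\exp\Big\{-\frac25\Big(\frac\omega x\Big)^{5/4}\int_0^\Theta\kappa(t)\,g(t)^{1/4}\,dt\Big\},\qquad x>0.$$

*(iv) For the floored algorithm, $\mathcal E=O_P(h+n^{-1/2})$.*

*Proof.* Consider the pairs $(t_j,Z_{ji})$ with weights $g(t_j)$. Theorem 4(a),(d) gives (14). Subtracting (8) from (13),
$$\epsilon_k=r_k+\eta(t_k)+\frac1n\sum_{j<k}\sum_i\epsilon_j\,K_h(t_k-t_j,\bar Z_{ji}). \tag{18}$$
Because $hK_h(t_k-t_j,v)=\int_{t_j}^{t_{j+1}}K(t_k-s,v)\,ds$, the deterministic remainder is
$$r_k=\frac{\Pi(t_k)-\Pi(t_{k-1})}h-\Pi'(t_k)+\int_0^{t_k}\!\!\int_0^\infty\big[g_c(h\lfloor s/h\rfloor,v)-g_c(s,v)\big]K(t_k-s,v)\,dv\,ds.$$
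For $s\le t_k$ we have $|\Pi''(s)|\le Ct_k^2$ and $|\partial_sg_c(s,v)|\le t_k^2g_3^*(v)$. By (11) and Theorem 4(a), $|r_k|\le Cht_k^2$.

*The error at one knot.* We have
$$\int_0^1\frac{v^{3/2}}{(\tau+v^2)^2}\,dv\le C\tau^{-3/4}.$$
Lemma 1 and Theorem 4(d) therefore give
$$\big\|K_h(t_k-t_j,\bar Z_{ji})\big\|_2\le C(t_k-t_j)^{-3/8}(t_k/t_j)^{3/2}. \tag{19}$$
Here the bound on $\mathbb EZ(t_j)^2$ is needed only when $t_k-t_j>\tau_0$, and then $t_k>\tau_0$.

Since $g(t)\le Ct^{3/2}$, independence and (19) give $\operatorname{Var}\eta(t_k)\le Ct_k^3/n$. The mean of $\eta(t_k)$ is zero in the plain version. In the floored version its modulus is at most $Ct_k^{3/2}n^{-1/2}$, by (17).

The error $\epsilon_j$ depends only on samples at earlier knots, so it is independent of the $Z_{ji}$. Put $u_k=t_k^{-3/2}\|\epsilon_k\|_2$. Minkowski's inequality in (18) gives
$$u_k\le C(h+n^{-1/2})+Ch\sum_{j<k}(t_k-t_j)^{-3/8}u_j.$$
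Choose $L$ with $C\int_0^\infty s^{-3/8}e^{-Ls}ds\le1/2$. Multiplying by $e^{-Lt_k}$ and taking the maximum over $k$, we obtain
$$\|\epsilon_k\|_2\le Ct_k^{3/2}(h+n^{-1/2}). \tag{20}$$
This proves (i).

*Reduction to $\eta$.* By Theorem 4(d), $\mathbb E[Z(t)^{-2}+Z(t)]\le Ct^{-3/2}$. By (11), (20) and independence, the largest modulus over $k$ of the last term of (18) has expectation at most
$$Ch\sum_j\mathbb E|\epsilon_j|\;t_j^{-3/2}\le C(h+n^{-1/2}).$$
Hence
$$\mathcal E=\max_k|\eta(t_k)|+O_P(h+n^{-1/2}). \tag{21}$$
Now (iv) follows from Lemma 5(a).

*The uniform order.* Lemma 5(a),(b), Lemma 1(a) and $\max Z_{ji}^{-2}=O_P(n^{4/5})$ give
$$\sup|\eta|=O_P\Big(n^{-1/2}+\frac1{nh+n^{1/5}}\Big).$$
Recall that $nh=M$. If $Mh\ge1$, then $n^{-1/2}\le h$. Otherwise $M+n^{1/5}\le2n^{1/2}$. This proves the upper bound in (ii).

Suppose that $Mh\to0$. Then $h=o(n^{-1/2})$ and $M+n^{1/5}=o(n^{1/2})$. Let $v$ be the smallest sample at the knots in $[\Theta/3,2\Theta/3]$. There $g$ and $\kappa/g$ are bounded below, so $v^2=O_P(n^{-4/5})$.

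By Lemma 1(d), with probability tending to one there is a knot $t$ such that this sample belongs to $J(t)$ and contributes at least $c/(M+nv^2)$ to $\eta(t)$. By Lemma 1(a), the other terms of $J(t)$ contribute at least $-C/(n\sqrt h)\ge-Cn^{-1/2}$. Lemma 5(b) and (21) give the lower bound.

*The limit law.* The condition $M^4h\to0$ is equivalent to $h=o(n^{-4/5})$. By (21) and Lemma 5(c),
$$n^{1/5}\mathcal E=\omega\,n^{-4/5}\max_{j,i}\frac{g(t_j)}{Z_{ji}^2}+o_P(1).$$
The first term on the right is at most $x$ with probability $\prod_j(1-\pi_j)^M$. By Theorem 4(b), uniformly in $j$,
$$\pi_j=\mathbb P\Big(Z(t_j)^2<\frac{\omega g(t_j)}{xn^{4/5}}\Big)=\frac2{5n}\Big(\frac\omega x\Big)^{5/4}g(t_j)^{1/4}\big(\kappa(t_j)+o(1)\big).$$
Since $M/n=h$, the sum $M\sum_j\pi_j$ is a Riemann sum up to $o(1)$. This proves (iii). ∎

**Corollary 7.** *As $h\to0$, the plain algorithm converges in probability, uniformly over the knots, for every choice of $M\ge1$. Moreover, $\mathcal E=O_P(h)$ if and only if $\liminf Mh>0$.*

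*Proof.* Convergence and sufficiency follow from the upper bound in (ii). If $Mh\to0$ along a subsequence, then $h(M+n^{1/5})\to0$ along it. The lower bound then gives $\mathcal E/h\to\infty$ in probability. ∎

**Remark 2.** Rice's formula, which counts all upcrossings, gives only $g_c(t,v)\le Cv$. With that bound, the integrals controlling $\mathbb EZ(t)^{-2}$ and the variance of $\eta$ diverge logarithmically. The additional factor $v^{1/2}$, which comes from requiring the crossing to be the first one, makes them finite.

## 5. Examples

### 5.1. Integrated Brownian Motion

Let $dX_1=X_2\,dt$ and $dX_2=dB$, with $\mathbf X(0)=\mathbf 0$. Then $a_0=a_1=a_2=0$, $D=S$, and
$$K(\tau,v)=\sqrt{\frac3{8\pi}}\,\frac v{\tau^{3/2}}\,e^{-3v^2/(2\tau)},\qquad\Pi'(t)=\sqrt{\frac3{8\pi}}\,\frac{3S}{t^{5/2}}\,e^{-3S^2/(2t^3)}.$$
The function $K(\cdot,v)$ has mass $1/2$ on $(0,\infty)$ and height exactly $\omega/v^2$. With one sample per knot, the uniform error has order $h^{1/5}$. The floor reduces it to $O_P(h^{1/2})$.

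### 5.2. Integrated Ornstein Uhlenbeck Process

Let $dX_1=X_2\,dt$ and $dX_2=(-\alpha X_2+\mu)dt+\sigma dB$. Then $V=X_2/\sigma$ and $(a_0,a_1,a_2)=(\mu/\sigma,0,-\alpha)$. The floored algorithm replaces each sampled value $z$ of $X_2(T)$ by $\max(z,\sigma n^{-9/40})$.

### 5.3. Two-compartment model

In the model of [9], with coupling $\alpha_r>0$,
$$dX_1=[-\alpha X_1+\alpha_r(X_2-X_1)]\,dt,\qquad dX_2=[-\alpha X_2+\alpha_r(X_1-X_2)+\mu]\,dt+\sigma dB.$$
Put $k=(\alpha+\alpha_r)/\alpha_r$. Then $V=(X_2-kX_1)/\sigma$ and
$$a_1=-\alpha(\alpha+2\alpha_r),\qquad a_2=-2(\alpha+\alpha_r),\qquad a_0=\frac{\alpha_r\mu+a_1S}{\sigma\alpha_r}.$$

A slow crossing is a spike at which the dendritic potential barely exceeds $kS$. The floored algorithm replaces each sampled dendritic potential $z$ by $\max(z,\,kS+\sigma n^{-9/40})$. The parameters affect the scale of the Fréchet law, but neither its index nor the rate.

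## 6. Unconditioned paths versus a histogram

Sampling from $Z(t_j)$ requires conditioning on the passage time. Equation (8) avoids both the conditioning and the linear system. Simulate $n$ independent paths up to $T\wedge\Theta$, record their crossing times $T_i$ and velocities $V_i$, and set
$$\tilde g_n(t)=\Pi'(t)+\frac1n\sum_{i:\,T_i<t}K(t-T_i,\bar V_i).$$
Write $\Xi(t)=K(t-T,V(T))$ on $\{T<t\}$, and $\Xi(t)=0$ otherwise.

**Theorem 8.** *Consider the process (1) on $[0,\Theta]$.*

*(i) The plain estimator is unbiased. For $t>0$ and $p>0$, the moment $\mathbb E|\Xi(t)|^p$ is finite if and only if $p<9/4$. In particular $\sqrt n\,(\tilde g_n(t)-g(t))$ has a nondegenerate normal limit.*

*(ii) For the plain estimator and $x>0$,*
$$\mathbb P\Big(n^{1/5}\sup_{t\le\Theta}|\tilde g_n(t)-g(t)|\le x\Big)\longrightarrow\exp\Big\{-\frac25\Big(\frac\omega x\Big)^{5/4}\int_0^\Theta\kappa(t)\,dt\Big\}.$$

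*(iii) For the floored estimator, $\sqrt n\,(\tilde g_n-g)$ converges weakly in $C[0,\Theta]$ to a centred Gaussian process with covariance $\operatorname{Cov}(\Xi(s),\Xi(t))$.*

*Proof.* (i) Unbiasedness is (8). Velocities above one contribute finitely to every moment. For $p>1$, Lemma 1(a) and Theorem 4(a) bound the remaining contribution by a multiple of $\int_0^1v^{7/2-2p}\,dv$. Lemma 1(d) and Theorem 4(b) give a matching lower bound near $v=0$. This proves the threshold. Since $\Xi(t)$ is unbounded, its variance is positive.

(ii) Apply Lemma 5 with $h=0$ and $w_i=1$. Take $(s_i,v_i)=(T_i,V_i)$ if $T_i\le\Theta$, and $(s_i,v_i)=(\Theta,2)$ otherwise. Theorem 4(a) gives (14), and $\eta=\tilde g_n-g$. The claim follows from Lemma 5(c), because
$$\mathbb P\big(T\le\Theta,\ V(T)<\varepsilon\big)\sim\frac25\,\varepsilon^{5/2}\int_0^\Theta\kappa(t)\,dt\qquad(\varepsilon\downarrow0).$$

(iii) Fix a dyadic $\delta_0\le1$. The part of $\sqrt n\,\eta$ with $v_i^2>\delta_0$ vanishes at $0$, and its derivative has bounded variance. It is therefore tight in $C[0,\Theta]$, and its finite dimensional distributions have Gaussian limits.

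By (16) and the estimates for slow velocities in Lemma 5, the supremum of the remaining part is at most a variable of $L^{10}$ norm $C\delta_0^{1/40}$, plus $o_P(1)$. Letting $\delta_0\downarrow0$ gives tightness of the whole process. It also identifies the limit, since the truncated covariances converge by (i). ∎

**Remark 3.** This makes precise a comparison raised in [1, Section 6]. A histogram of the same $n$ passage times, with bins of width $\Delta\to0$, has standard deviation of order $(n\Delta)^{-1/2}$ at a fixed time $t>0$. Since $g$ is Lipschitz, Bernstein's inequality bounds its uniform error by $O_P((\log n/n)^{1/3})$ when $\Delta=(\log n/n)^{1/3}$.

The plain estimator is therefore asymptotically better than this histogram at every fixed positive time, and worse in the uniform norm. The floored estimator is better in both senses.

## 7. Conclusion

For the processes (1) on a bounded time interval, the algorithm of [1] converges with one sample per knot. An order $1/h$ of samples per knot is necessary and sufficient for uniform first order accuracy. With a fixed number of samples per knot, the uniform error comes from a single slow crossing and has a Fréchet limit. A floor on the velocities brings it down to the Monte Carlo rate without additional simulation.

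These results are asymptotic and assume exact independent samples. They do not account for the cost of conditioning or for the time discretization of the paths. Time dependent coefficients or boundaries, and noise acting directly on the first component, are not covered.
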